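# The Price of Round-Wise Safety in Linear Bandits when Violations Add Up

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regret in safe linear bandits usually charges each round for the largest of its $U$ constraint violations. In this metric round-wise safety is free: the minimax rate is $\tilde\Theta(d\sqrt T)$, just as when constraints need only hold in aggregate. We ask what happens when each round is charged for the *total* of its violations, with noise that is independent across constraints.

Round-wise safety then has a polynomial price. For $d\le U\le d^2$, the aggregate problem has minimax regret $\tilde\Theta(d\sqrt{UT})$, but every algorithm suffers round-wise regret $\tilde\Omega(d^{7/8}U^{5/8}\sqrt T)$ on some instance. We give an algorithm that attains this rate for equality constraints. For arbitrary inequality constraints it attains $\tilde O(d^{3/4}U^{3/4}\sqrt T)$, against the $\tilde O(dU\sqrt T)$ implied by the analysis of doubly optimistic play. For $U\le d$ there is no price, and both rates are $\tilde\Theta(d\sqrt{UT})$.

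## 1 Introduction

A stochastic linear bandit asks a learner to maximise an unknown linear reward over a known set $\mathcal K\subset\mathbb R^d$ from noisy evaluations [DHK08; APS11]. Its safe version adds $U$ unknown constraints $Ax\le\alpha$, which are also observed through noise. Chen, Gangrade and Saligrama [CGS22] charge each round the larger of its inefficiency and its worst violation. Their doubly optimistic algorithm, DOSLB, keeps the sum of these charges to $\tilde O(d\sqrt T)$.

That work is built around the contrast between *round-wise* safety and *aggregate* safety, where a cautious round may cancel a reckless one. Yet the contrast does not show in the minimax rate, since $d\sqrt T$ is unavoidable even without constraints. We show that it does once the worst violation is replaced by the total violation.

**Drug Trial.** Suppose that a cocktail of $d$ compounds should leave $U$ physiological markers at their baselines. The worst violation does not distinguish a patient with one displaced marker from a patient with a hundred. The total violation does. The trial would also like to experiment only with cocktails whose side-effects cancel, but it must first learn which these are. This is the difficulty that our lower bound isolates.

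**Prior Works.** The soft round-wise guarantees of [CGS22; GCS24; GS25] control the worst violation. For the total violation, the best of them yields $\tilde O(dU\sqrt T)$. General norms of the violation appear in the aggregate literature [AD14; YNW17]. We know of no analysis of the optimal dependence on $U$ for round-wise totals. See §A for further comparison.

**Results.** The table gives the coefficient of $\sqrt T$ for the total violation, up to logarithms and for $T\ge(d+U)^3$. The theorems cover every $\ell_p$ norm with $p\in[1,2]$.

| | $U\le d$ | $d\le U\le d^2$ |
|---|---|---|
| Guarantee implied for DOSLB | $dU$ | $dU$ |
| Minimax, aggregate | $d\sqrt U$ | $d\sqrt U$ |
| Minimax, round-wise, equalities | $d\sqrt U$ | $d^{7/8}U^{5/8}$ |
| Minimax, round-wise, inequalities | $d\sqrt U$ | between $d^{7/8}U^{5/8}$ and $d^{3/4}U^{3/4}$ |

We do not close the gap in the last cell.

**Proposed Algorithm.** Certifying a whole region as nearly safe costs far more than finding one nearly safe point in it. Our method, Prune-Then-Average (PTA), certifies a region only at a deliberately coarse tolerance. It then runs an aggregate-safe method inside the region and plays the average action.

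**Technical Novelty.** The lower bound hides a subspace of harmless actions behind an unknown $U$-dimensional response. The feedback is bilinear in these two unknowns, and the design is adaptive. We integrate by parts once in each unknown. This bounds the effective dimension of *any* learner's exploration in terms of its violation and a second-order martingale.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the associated inner product. Positive parts are taken entrywise, and $\tilde O$ hides powers of $\log T$.

**Setting** The learner knows a compact convex set $\mathcal K$ and levels $\alpha\in\mathbb R^U$. The objective $\theta^*$ and the rows $a^1,\dots,a^U$ of $A$ are hidden. The program
$$\mathrm{OPT}:=\max_{x\in\mathcal K}\langle\theta^*,x\rangle\quad\text{s.t.}\quad Ax\le\alpha$$
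is feasible. No safe point or safety margin is assumed.

The learner may also know a set $\mathcal B\subset[1:U]$ of constraints that all bind at some optimum. Let $U_0=U-|\mathcal B|$. The model of [CGS22] has $\mathcal B=\emptyset$. Equality constraints, written as pairs of opposite inequalities, give $U_0=0$.

**Play** In round $t$ the learner picks $x_t\in\mathcal K$, possibly at random, and observes $(\langle\theta^*,x_t\rangle,Ax_t)+\nu_t$.

**Regret** For $p\in[1,2]$, define
$$\mathrm{Regret}^p_T=\sum_{t\le T}\max\Big(\mathrm{OPT}-\langle\theta^*,x_t\rangle,\ \|(Ax_t-\alpha)_+\|_p\Big),$$
$$\mathrm{Agg}^p_T=\max\Big(\sum_{t\le T}\big(\mathrm{OPT}-\langle\theta^*,x_t\rangle\big),\ \Big\|\Big(\sum_{t\le T}(Ax_t-\alpha)\Big)_+\Big\|_p\Big).$$
The total violation is the case $p=1$, while $p=\infty$ would give the regret of [CGS22]. Throughout, $\kappa:=U^{1/p-1/2}$.

**Assumptions**

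- **Assumption 2.1.** (Boundedness) $\mathcal K$ lies in the unit ball, and $\|\theta^*\|,\|a^i\|,|\alpha^i|\le1$.
- **Assumption 2.2.** (Jointly sub-Gaussian noise) Given the past and $x_t$, $\mathbb E\,e^{\langle v,\nu_t\rangle}\le e^{\|v\|^2/2}$ for all $v\in\mathbb R^{U+1}$.

Assumption 2.2 is that of [GCS24], and includes independent 1-sub-Gaussian noises. Some such condition is needed. Under arbitrary dependence, one could copy the constraints of a small hard instance together with their noise, and the rate $dU^{1/p}\sqrt T$ would be unimprovable.

## 3 Method: Prune Coarsely, then Average

For a guess $u\in[-1,1]$ of OPT, define the residual
$$f_u(x)=(u-\langle\theta^*,x\rangle,\ Ax-\alpha)\in[-2,2]^{U+1},$$
with coordinates indexed by $[0:U]$. After a sign change in the reward noise, the feedback provides $o_t=f_u(x_t)+\nu_t$. Let $\mathcal N=[0:U]\setminus\mathcal B$ and $\mathcal Y=\{y:\|y\|\le1,\ y_{\mathcal N}\ge0\}$, and set
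$$\Phi(v)=\max_{y\in\mathcal Y}\langle y,v\rangle=\big(\|v_{\mathcal B}\|^2+\|(v_{\mathcal N})_+\|^2\big)^{1/2},$$
$$F_u=\Phi\circ f_u,\qquad g(u)=\min_{\mathcal K}F_u .$$

Since $F_u(x)$ is jointly convex in $(u,x)$, the function $g$ is convex. It is also non-decreasing, and $0\le g(u)\le u-\mathrm{OPT}$ for $u\ge\mathrm{OPT}$. By Hölder's inequality,
$$u\ge \mathrm{OPT}\implies\text{the regret of playing }x\text{ is at most }\kappa F_u(x).\tag{1}$$

Below, $\iota=\lceil3\log T\rceil$, $C_1$ is a large universal constant, and
$$s:=\Big(1+\frac{U_0}{d}+\sqrt{\frac Ud}\Big)^{1/2},\qquad D:=d^2s^2 .$$

### 3.1 Confidence Sets

By the Kiefer–Wolfowitz theorem [LS20, Thm. 21.1], every compact $\mathcal C\subset\mathbb R^d$ carries a distribution $\pi$ on at most $d^2$ points with the following property. The matrix $Q=\mathbb E_\pi xx^\top$ has range $\mathrm{span}\,\mathcal C$, and $x^\top Q^\dagger x\le d$ on $\mathcal C$.

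A *batch of size $n$ on $\mathcal C$* plays each support point $\lceil n\pi(x)\rceil$ times, which takes at most $n+d^2$ rounds. It returns the least squares estimate $\hat f$ of $f_u$, using the known offset $f_u(0)$.

**Lemma 3.1.** *Let $\Pi$ project onto a subspace of dimension at most $h$ that is fixed before the batch. With probability at least $1-e^{-\iota}$,*
$$\sup_{x\in\mathcal C}\|\Pi(\hat f(x)-f_u(x))\|\le6\sqrt{d(d+h)\iota/n}.$$

**Prune$(\mathcal C,L)$** runs two batches of size $C_1D\iota/L^2$ on $\mathcal C$, giving estimates $\hat f$ and $\check f$. It returns
$$\mathrm{conv}\big\{x\in\mathcal C:\ \|(\hat f_{\mathcal N}(x))_+\|\le2L,\ \ \langle\hat f_{\mathcal B}(x),\check f_{\mathcal B}(x)\rangle\le2L^2\big\}.$$
The inner product estimates the squared length of the binding residual without estimating its direction. This is why binding constraints enter $s$ only through $\sqrt{U/d}$.

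**Lemma 3.2.** *With probability at least $1-4e^{-\iota}$, the returned set contains every $x\in\mathcal C$ with $F_u(x)\le L$, and $F_u\le3L$ throughout it.*

### 3.2 The PTA algorithm

PTA begins with one batch of size $36d(d+U+1)\iota$ on $\mathcal K$. By Lemma 3.1, this gives with high probability a rough estimate $\tilde f_u$ such that, for all $u$,
$$\sup_{\mathcal K}\|\tilde f_u-f_u\|\le1.\tag{2}$$

**Average$(\mathcal C,\epsilon)$** plays exponential weights against gradient ascent for $n=\lceil C_1d^2\iota^2/\epsilon^2\rceil$ rounds. Let $\mathcal M\subset\mathcal C$ be a smallest $\epsilon/(8\sqrt{U+1})$-net, with Kiefer–Wolfowitz design $\pi$. Set $\eta=n^{-1/2}$ and $y_1=0$. In round $t$, put $m_t(x)=\langle y_t,\tilde f_u(x)\rangle$, and define distributions on $\mathcal M$ by
$$p_t(x)\propto\exp\Big(-\eta m_t(x)-\eta\sum_{\tau<t}(m_\tau+\hat h_\tau)(x)\Big),\qquad q_t=(1-\eta d)p_t+\eta d\,\pi .$$
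Play $x_t\sim q_t$. With $Q_t=\mathbb E_{q_t}xx^\top$, update
$$\hat h_t(x)=x^\top Q_t^\dagger x_t\,\langle y_t,o_t-\tilde f_u(x_t)\rangle,\qquad y_{t+1}=\mathrm{Proj}_{\mathcal Y}\Big(y_t+\frac{o_t}{\sqrt{n(U+1)}}\Big).$$
The output is $\bar x=\frac1n\sum_tx_t$.

**Lemma 3.3.** *Suppose that $U\le d^2$, $T\ge U$, $1/T\le\epsilon\le1$, and (2) holds. Let $\mathcal C$ be nonempty, compact and convex, with $F_u\le3$ on it. Then for each $n'\le n$,*
$$\mathbb E\,\Phi\Big(\sum_{t\le n'}f_u(x_t)\Big)\le n\Big(\min_{\mathcal C}F_u+\frac\epsilon4\Big).$$
*In particular, $\mathbb EF_u(\bar x)\le\min_{\mathcal C}F_u+\epsilon/4$.*

**Test$(u,\epsilon)$** combines these routines. Let $L_*=\min(1,s\epsilon)$, and let $J$ be least such that $2^JL_*\ge2\sqrt{U+1}$.

1. Starting from $\mathcal C=\mathcal K$, replace $\mathcal C$ by Prune$(\mathcal C,2^jL_*)$ for $j=J,\dots,0$. Return FAIL if it becomes empty.
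2. Repeat up to $2\iota$ times: obtain $\bar x$ from Average$(\mathcal C,\epsilon)$, play it for $n$ more rounds, and return it if the mean observation $\bar o$ of these rounds has $\Phi(\bar o)\le7\epsilon/4$.
3. Return FAIL.

**Algorithm 1 (PTA).** After the initial batch, set $u=1$. For $\epsilon=1,\frac12,\frac14,\dots$, until the horizon:

1. Call Test$(u-b,\epsilon)$ for $b=0,\ \epsilon,\ \frac43\epsilon,\ (\frac43)^2\epsilon,\dots$ until it returns a point $\bar x$.
2. Set $u\leftarrow u-b$, and play $\bar x$ for $\lceil d^2s/\epsilon^2\rceil$ rounds.

The guess stays optimistic throughout, which removes any need for a safety margin.

## 4 Regret Bounds For General Convex Domains

In this section, $U\le d^2$ and $T\ge(d+U)^3$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, PTA satisfies, for every $p\in[1,2]$,*
$$\mathbb E\,\mathrm{Regret}^p_T=\tilde O\Big(\kappa d\sqrt T\,\Big(1+\frac{U_0}d+\sqrt{\frac Ud}\Big)^{1/4}\Big).$$
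*The last factor is $O((1+U/d)^{1/8})$ if $U_0\le\sqrt{dU}$, and is always $O((1+U/d)^{1/4})$.*

The bound comes from balancing two costs. Pruning to level $L$ costs about $D/L$. Averaging then takes $d^2/\epsilon^2$ rounds, at a cost of $L$ each. These agree at $L=s\epsilon$.

In the aggregate metric the violations incurred during averaging cancel, so fine pruning is unnecessary.

**Theorem 4.2.** *Run PTA with $L_*=1$, and with $\lceil d^2/\epsilon^2\rceil$ rounds in step 2 of Algorithm 1. Then $\mathbb E\,\mathrm{Agg}^p_T=\tilde O(\kappa d\sqrt T)$, whatever the set $\mathcal B$.*

Both proofs are in §C.

## 5 The Price of Round-Wise Safety

**Theorem 5.1.** *There are universal constants $c,d_0>0$ for which the following holds. Let $d\ge d_0$, $U\ge4$, $T\ge(d+U)^3$ and $p\in[1,2]$. For every algorithm there is an instance with*
$$\mathbb E\,\mathrm{Regret}^p_T\ge c\,\kappa d\sqrt T\Big(1+\frac{U}{d\log T}\Big)^{1/8},$$
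*and an instance with $\mathbb E\,\mathrm{Agg}^p_T\ge c\,\kappa d\sqrt T$. In both, $\mathcal K$ is the unit ball, the reward is known, the noise is standard Gaussian, and $U_0=0$.*

Together with Theorems 4.1 and 4.2, this gives the table in §1.

### 5.1 Structure of the Hard Instances

Let $m=\lfloor d/2\rfloor$ and $k=\lfloor U/4\rfloor$. Write $x=(v,w)$ with $v,w\in\mathbb R^m$, ignoring any leftover coordinate. For parameters $\epsilon\in(0,1]$ and $\gamma\ge0$, draw $\phi\in\mathbb R^m$, $W\in\mathbb R^{m\times m}$ and $G\in\mathbb R^{k\times m}$ with independent centred Gaussian entries. Their variances are $\epsilon^2/m$, $1/m$ and $\gamma$ respectively. With $G_i$ the rows of $G$, impose for each $i\in[1:k]$ the four constraints
$$\pm\frac{\langle\phi,v\rangle-\epsilon/8}{\sqrt{2k}}\le0\quad\text{(target)},\qquad\pm\frac{\langle G_i,w-Wv\rangle}{\sqrt2}\le0\quad\text{(tube)}.$$
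Any remaining constraints read $0\le0$, and $\theta^*$ is an arbitrary fixed unit vector.

Put $z_t=w_t-Wv_t$. After an orthogonal change of coordinates, the safety feedback consists of
$$r_t=\langle\phi,v_t\rangle+\zeta_t\in\mathbb R,\qquad e_t=Gz_t+\xi_t\in\mathbb R^k,$$
and coordinates of pure noise, where $\zeta_t,\xi_t$ are independent standard Gaussians. We regard the pure noise and the reward noise as part of the learner's internal randomness.

To meet the target, the learner must explore many directions of $v$. To do so harmlessly, it must know $W$. We measure exploration by an effective dimension $\Delta$, and harm by a total squared displacement $S$:
$$V_t=\sum_{\tau\le t}v_\tau v_\tau^\top,\qquad\lambda=\frac m{\epsilon^2},\qquad\Lambda_t=\lambda I+V_t,$$
$$\Delta=\mathrm{tr}(V_T\Lambda_T^{-1})\in[0,m],\qquad S=\sum_{t\le T}\|z_t\|^2 .$$

### 5.2 Key Lemmata

Both statements hold for every learner. Probabilities include the draw of the instance.

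**Lemma 5.2.** *(The target requires exploration.) With $\bar v=\frac1T\sum_tv_t$,*
$$\mathbb P\big(\langle\phi,\bar v\rangle\ge\epsilon/16\big)\le256\,(\mathbb E\Delta+1)/m .$$

**Lemma 5.3.** *(Exploration requires harm.) Let $\ell=\log(1+T)$. For all $\gamma,n>0$,*
$$\mathbb E\big[\Delta\,\mathbb 1\{S\le n\}\big]\le\frac8m+\epsilon\sqrt{2n}+7\gamma n\sqrt{\frac{k\ell}m}.$$

The last two terms correspond to the learner's two options. It can ignore the tube and accept $S\approx m^2/\epsilon^2$. Or it can first locate the tube, which takes $S\approx m^{3/2}/(\gamma\sqrt k)$. Choosing $\gamma$ to make these equally costly produces the exponent $1/8$. The proofs are in §D.

## 6 Discussion

Once violations are totalled, round-wise and aggregate safety have the same minimax rate up to $U\approx d$, and polynomially different rates from there to $U=d^2$. The reason is that an aggregate-safe learner can explore with perturbations whose side-effects cancel over time. A round-wise safe learner must either pay for these side-effects or learn to cancel them within each round.

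For $U\gg d$ inequalities with no information about which of them bind, we locate the price only between $(U/d)^{1/8}$ and $(U/d)^{1/4}$. The difficulty is that the inner-product test cannot tell slack from violation. The minimax rate for $U>d^2$ also remains open. Finally, our upper bounds are statistical, and we make no claim that PTA is computationally efficient.

## A Further Comparison with Related Work

The closest works are [CGS22] and its successor [GCS24]. They prove $\sqrt T$ lower bounds for well-separated polytopal instances, caused by the limited precision with which a constraint boundary can be located. Our obstruction is different: it is the harm done by exploration, and the aggregate metric does not see it.

Several of our ingredients are known.

- Prune is a form of phased elimination [LS20, Ch. 22]. Its $\sqrt{dU}$ term reflects the fact that the right singular space of a tall noisy matrix is easier to estimate than the matrix itself [CZ18].
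- Average is a Lagrangian game in the manner of [ISSS19]. It uses the exponential weights of [BCK12], with predicted losses as in [RS13].
- The search over $u$ is an inexact level-set method [ABDFR19].
- A hidden tube $w=Wv$ that obstructs the search for a hidden target appears in a lower bound for bandit convex optimisation [Raj26], where the feedback is a nonlinear scalar. Our feedback is a linear vector, and the tube is concealed by the unknown $G$.
- The first integration by parts in Lemma 5.3 is the one behind the van Trees inequality [GL95]. The self-normalised recursion in its proof goes back to [LW82].

## B Preliminaries

**Proof of Lemma 3.1.** Let $V=\sum_tx_tx_t^\top$ over the batch, and let $Z=\sum_t\nu_t(V^{\dagger/2}x_t)^\top$. For $x\in\mathcal C$ we have $\hat f(x)-f_u(x)=ZV^{\dagger/2}x$ and $\|V^{\dagger/2}x\|^2\le d/n$.

The actions are fixed in advance, and $\sum_t\langle b,V^{\dagger/2}x_t\rangle^2\le1$ for unit $b$. Hence $a^\top Zb$ is 1-sub-Gaussian for fixed unit vectors $a,b$. A union bound over $1/4$-nets gives, with probability at least $1-e^{-\iota}$,
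$$\|\Pi Z\|_{\rm op}\le2\sqrt{2((d+h)\log9+\iota)}\le6\sqrt{(d+h)\iota}.\qquad\square$$

**Lemma B.1.** *Let $Y_t\ge0$ be a supermartingale with $Y_0$ constant. Let $c_t\ge0$ be predictable, with $\sum_{t\le T}c_t\le\bar c$ surely. Then $\mathbb E\sum_{t\le T}c_tY_{t-1}\le\bar cY_0$.*

*Proof.* The process $(\bar c-\sum_{\tau\le t}c_\tau)Y_t+\sum_{\tau\le t}c_\tau Y_{\tau-1}$ is a supermartingale, and its first term is non-negative. $\square$

## C Proofs of Upper Bounds

We first derive the theorems from the lemmata of §3, and then prove those lemmata.

### C.1 Proofs Omitted from §4

**Proof of Theorem 4.1.** Call each of the following a *mishap*:

- the failure of (2), or of the conclusion of Lemma 3.2;
- a mean observation in Test with $\|\bar o-f_u(\bar x)\|>\epsilon/4$;
- $2\iota$ runs of Average within one Test that all give $F_u(\bar x)>\min_{\mathcal C}F_u+\epsilon/2$.

Given no earlier mishap, each has probability at most $4e^{-\iota}$. For the second, the net argument of Lemma 3.1 bounds the error by $O(\sqrt{U\iota/n})$, and $U\le d^2$. For the third, Lemma 3.3 and Markov's inequality show that each run succeeds with conditional probability at least $1/2$. There are $O(T)$ opportunities for a mishap, and regret is always at most $2UT$. Mishaps therefore contribute $O(1)$ to the expected regret, and we assume that none occurs.

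*Correctness of Test.* A returned point has $F_u\le2\epsilon$. Conversely, suppose that $g(u)\le\epsilon$. Since $L_*\ge\epsilon$, a minimiser of $F_u$ survives all pruning. Unless a point is returned earlier, some run of Average then gives $F_u(\bar x)\le3\epsilon/2$, and this point is returned. Thus FAIL implies $g(u)>\epsilon$.

*The guesses are optimistic.* We claim that every phase starts with $u\ge\mathrm{OPT}$ and $g(u)\le4\epsilon$, and that all its guesses are at least OPT. The starting condition holds initially because $g(1)\le2$.

If the test with $b=0$ fails, then $u-\mathrm{OPT}\ge g(u)>\epsilon$, so the next guess exceeds OPT. If a test with $0<b\le u-\mathrm{OPT}$ fails, convexity and $g(\mathrm{OPT})=0$ give
$$\epsilon<g(u-b)\le\Big(1-\frac b{u-\mathrm{OPT}}\Big)4\epsilon .$$
Hence $\frac43b<u-\mathrm{OPT}$, and the next guess again exceeds OPT. Since $u-\mathrm{OPT}\le2$, a phase makes $O(\log(2/\epsilon))$ tests. The successful guess has $g\le2\epsilon$, which is the starting condition for the next phase.

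*Cost.* By (1), it suffices to sum $F_u(x_t)$, with $u$ the current guess. Since $F_u\le2\sqrt{U+1}$, the initial batch costs $\tilde O(d(d+U)^{3/2})=\tilde O(d\sqrt T)$.

Pruning at level $L$ plays points with $F_u\le6L$, and step 2 of Test plays points with $F_u\le3L_*$. One test therefore costs
$$\tilde O\Big(\frac D{L_*}+d^2\sqrt U+\frac{d^2L_*}{\epsilon^2}\Big)=\tilde O\Big(\frac{d^2s}\epsilon+d\sqrt T\Big).$$
Here we used $D/L_*\le D+d^2s/\epsilon$ and $D\le2d(d+U)$. Playing the returned point costs $O(d^2s/\epsilon)$.

A phase with $\epsilon<1$ begins only if $d^2s/(2\epsilon)^2\le T$. So there are $O(\log T)$ phases, and $\sum1/\epsilon=O(\sqrt{T/(d^2s)})$. The total cost is $\tilde O(d\sqrt{sT})$. $\square$

**Proof of Theorem 4.2.** The treatment of mishaps and guesses is unchanged. We have $\mathrm{Agg}^p_T\le\kappa\,\Phi(\sum_tf_{\rm OPT}(x_t))$. The function $\Phi$ is subadditive, and non-decreasing in coordinate $0$. We may therefore split time into blocks and charge each block $\Phi(\sum f_u(x_t))$, with $u$ its guess.

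The initial batch and all pruning cost $\tilde O(d\sqrt T)$, because $L_*=1$.

Whenever Average is called, $\min_{\mathcal C}F_u\le12\epsilon$. Indeed, $g(u)\le4\epsilon$ by monotonicity. If $\epsilon\le1/4$, a minimiser thus survives pruning, and otherwise $F_u\le3\le12\epsilon$ on $\mathcal C$.

By Lemma 3.3, each run of Average and the check that follows it have conditional expected charge $O(n\epsilon)=\tilde O(d^2/\epsilon)$. This holds even if the horizon cuts them short. Each phase has $O(\iota^2)$ such runs, and playing its returned point costs $O(d^2/\epsilon)$. Summing over the phases, which satisfy $1/\epsilon\le2\sqrt T/d$, gives the claim. $\square$

### C.2 Proofs of Key Lemmata from §3

**Proof of Lemma 3.2.** Write $f=f_u$, and suppress the argument $x\in\mathcal C$. Lemma 3.1 with $h=U_0+1$ gives $\|\hat f_{\mathcal N}-f_{\mathcal N}\|\le L/10$ when $C_1$ is large. For the binding coordinates,
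$$\langle\hat f_{\mathcal B},\check f_{\mathcal B}\rangle-\|f_{\mathcal B}\|^2=\langle f_{\mathcal B},\hat f_{\mathcal B}-f_{\mathcal B}\rangle+\langle\hat f_{\mathcal B},\check f_{\mathcal B}-f_{\mathcal B}\rangle .$$

The affine map $f_{\mathcal B}$ takes values in a fixed subspace of dimension at most $d+1$. The same holds for $\hat f_{\mathcal B}$, with a subspace that is determined before the second batch. Apply Lemma 3.1 to these two subspaces, and once more with $h=U$ to the first batch. The display is then bounded in absolute value by $a\|f_{\mathcal B}\|+a(\|f_{\mathcal B}\|+b)$, where
$$a=6\sqrt{3d^2\iota/n},\qquad b=6\sqrt{d(d+U)\iota/n},\qquad n=C_1D\iota/L^2 .$$
Since $d\sqrt{d(d+U)}\le D$, a large $C_1$ ensures $a\le L/10$ and $ab\le L^2/10$. Thus
$$\big|\langle\hat f_{\mathcal B},\check f_{\mathcal B}\rangle-\|f_{\mathcal B}\|^2\big|\le L\|f_{\mathcal B}\|/5+L^2/10 .$$

A point with $F_u\le L$ therefore passes both tests. A point that passes both has $\|f_{\mathcal B}\|\le2L$ and $\|(f_{\mathcal N})_+\|\le2.1L$, so $F_u\le3L$. Convexity extends this bound to the convex hull. $\square$

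**Proof of Lemma 3.3.** All sums run over $t\le n'$.

*The maximising player.* Projected gradient ascent from $0$ with step $\eta'$ has regret at most $\frac1{2\eta'}+\frac{\eta'}2\sum\|o_t\|^2$ on $\mathcal Y$. Also $\mathbb E\|o_t\|^2\le5(U+1)$ and $\mathbb E\|\sum\nu_t\|\le\sqrt{n(U+1)}$. Since $\Phi$ is 1-Lipschitz and $y_t$ is predictable,
$$\mathbb E\,\Phi\Big(\sum f_u(x_t)\Big)\le\mathbb E\sum\langle y_t,f_u(x_t)\rangle+4\sqrt{n(U+1)}.\tag{3}$$

*The minimising player.* The function $h_t=\langle y_t,f_u-\tilde f_u\rangle$ is linear, with $|h_t|\le1$ by (2). The estimate $\hat h_t$ is conditionally unbiased for it on $\mathcal M$. For $x\in\mathcal M$, the number $b=\eta x^\top Q_t^\dagger x_t$ lies in $[-1,1]$, because $q_t\ge\eta d\,\pi$. Given the past and $x_t$,
$$\mathbb E\,e^{-\eta\hat h_t(x)}\le e^{-bh_t(x_t)+b^2/2}\le1-bh_t(x_t)+3b^2 .$$
Average this over $x_t\sim q_t$ and $x\sim p_t$. Since $\eta d\le1/2$, we have $\mathbb E_{p_t}x^\top Q_t^\dagger x\le2d$. By Jensen's inequality, given the past,
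$$\mathbb E\log\mathbb E_{p_t}e^{-\eta\hat h_t}\le-\eta\,\mathbb E_{p_t}h_t+6\eta^2d .$$

The potential $\Psi_t=\log\sum_{x\in\mathcal M}\exp(-\eta\sum_{\tau\le t}(m_\tau+\hat h_\tau)(x))$ satisfies
$$\Psi_t-\Psi_{t-1}=\log\mathbb E_{p_t}e^{-\eta\hat h_t}-\log\mathbb E_{p_t}e^{\eta m_t}\le\log\mathbb E_{p_t}e^{-\eta\hat h_t}-\eta\,\mathbb E_{p_t}m_t .$$
Since $F_u$ is $\sqrt{U+1}$-Lipschitz, some $x^\circ\in\mathcal M$ has $F_u(x^\circ)\le\min_{\mathcal C}F_u+\epsilon/8$. Keeping only its term in the potential gives $\mathbb E\Psi_{n'}\ge-\eta nF_u(x^\circ)$. Hence
$$\mathbb E\sum\mathbb E_{p_t}\langle y_t,f_u\rangle\le nF_u(x^\circ)+\frac{\log|\mathcal M|}\eta+6\eta dn .$$

Passing from $p_t$ to $q_t$ adds at most $3\eta dn$, since $\langle y_t,f_u\rangle\le3$ on $\mathcal C$ and the right side is non-negative. Combining with (3),
$$\mathbb E\,\Phi\Big(\sum f_u(x_t)\Big)\le n\Big(\min_{\mathcal C}F_u+\frac\epsilon8\Big)+\big(\log|\mathcal M|+9d+4\sqrt{U+1}\big)\sqrt n .$$
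The last bracket is $O(d\iota)$, so the last term is at most $n\epsilon/8$ for large $C_1$. $\square$

## D Lower Bounds

### D.1 Proof of Theorem 5.1

Let $\sigma=\sqrt{\gamma k}$, and let $\mathcal E$ be the event that
$$\frac\epsilon2\le\|\phi\|\le2\epsilon,\qquad\|W\|_{\rm op}\le3,\qquad\|G\|_{\rm op}\le2\sigma,\qquad\|Gz\|_1\ge\frac{\sigma\sqrt k}2\|z\|\ \ \forall z .$$
For large constants $d_0$ and $C_0$, we have $\mathbb P(\mathcal E^c)\le2^{-11}$ whenever $\gamma=0$ or $k\ge C_0m$. The first three conditions are standard Gaussian bounds [Ver18]. For the fourth, symmetrisation and contraction give
$$\mathbb E\sup_{\|z\|=1}\Big|\|Gz\|_1-k\sqrt{2\gamma/\pi}\Big|\le4\sqrt{\gamma km},$$
and Markov's inequality applies.

If $\epsilon,\sigma\le1/10$, the instances in $\mathcal E$ satisfy Assumption 2.1. They are also feasible: take $v=\epsilon\phi/(8\|\phi\|^2)$ and $w=Wv$, so that $\|x\|\le\sqrt{10}/4$. Every constraint binds at every feasible point.

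We use two deterministic bounds. First, summing $k$ of the target constraints over time gives
$$\langle\phi,\bar v\rangle<\frac\epsilon{16}\implies\mathrm{Regret}^p_T\ge\mathrm{Agg}^p_T\ge\frac{k^{1/p}\,\epsilon T}{16\sqrt{2k}}=\Omega(\kappa\epsilon T).\tag{4}$$
Second, on $\mathcal E$ we have $\|z_t\|\le4$, so the tube constraints give
$$\mathrm{Regret}^p_T\ge\sum_t\frac{k^{1/p-1}\|Gz_t\|_1}{\sqrt2}\ge\frac{k^{1/p-1/2}\,\sigma S}{8\sqrt2}=\Omega(\kappa\sigma S).\tag{5}$$
It suffices to show that, with constant probability, $\mathcal E$ holds and the regret is large. Averaging then produces a single instance in $\mathcal E$ with large expected regret.

**Without the tube.** Take $\gamma=0$ and $\epsilon=m/(64\sqrt T)$. Then $\Delta\le T/\lambda=m/4096$. By Lemma 5.2, the premise of (4) has probability at least $1/2$. This proves the bound $\Omega(\kappa d\sqrt T)$ for both metrics. It also settles the theorem when $k<C_0m\ell$, since the additional factor is then bounded.

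**With the tube.** Let $k\ge C_0m\ell$, and set
$$\rho=\Big(\frac k{m\ell}\Big)^{1/4},\qquad\epsilon=\frac m{10}\sqrt{\frac\rho T},\qquad\gamma=\frac{\epsilon^2}{\sqrt{km\ell}},\qquad n=\frac{2^{-24}m^2}{\epsilon^2}.$$
Then $\sigma=\rho\epsilon$. Since $\rho\ge1$ and $m^2\rho^3\le d^2U\le T$, we have $\epsilon\le\sigma\le1/10$. For large $d_0$, Lemma 5.3 yields
$$1+\mathbb E[\Delta\mathbb 1\{S\le n\}]\le1+\frac8m+\big(\sqrt2\cdot2^{-12}+7\cdot2^{-24}\big)m\le2^{-10}m .$$

If $\mathbb P(S>n)\ge2^{-10}$, then by (5) the regret is $\Omega(\kappa\sigma n)$ on a subset of $\mathcal E$ of probability at least $2^{-11}$.

Otherwise $\mathbb E\Delta+1\le2^{-9}m$. By Lemma 5.2 and (4), the regret is then $\Omega(\kappa\epsilon T)$ on a subset of $\mathcal E$ of probability at least $1/2-2^{-11}$.

Both $\sigma n$ and $\epsilon T$ are of order $m\sqrt{\rho T}$, which proves the theorem. $\square$

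### D.2 Proofs of Key Lemmata from §5.2

Condition on the learner's internal randomness, so that its actions are functions of the data $(r_t,e_t)_{t\le T}$. Write $V=V_T$ and $\Lambda=\Lambda_T$.

**Proof of Lemma 5.2.** For fixed data, the joint density depends on $\phi$ only through
$$\exp\Big(-\frac\lambda2\|\phi\|^2-\frac12\sum_t(r_t-\langle\phi,v_t\rangle)^2\Big).$$
The posterior of $\phi$ is therefore Gaussian, with covariance $\Lambda^{-1}$ and some mean $\hat\phi$. Thus $\mathbb E\|\hat\phi\|^2=m/\lambda-\mathbb E\,\mathrm{tr}\Lambda^{-1}=\mathbb E\Delta/\lambda$. Since $\bar v$ is determined by the data and $\|\bar v\|\le1$,
$$\mathbb E\langle\phi,\bar v\rangle^2=\mathbb E\langle\hat\phi,\bar v\rangle^2+\mathbb E\,\bar v^\top\Lambda^{-1}\bar v\le\frac{\epsilon^2(\mathbb E\Delta+1)}m .$$
Markov's inequality completes the proof. $\square$

**Proof of Lemma 5.3.** Define
$$P=\sum_tz_tv_t^\top,\qquad X=\sum_t\xi_tv_t^\top,\qquad N=\sum_t\xi_tz_t^\top,\qquad M=N^\top X-kP .$$
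Hold the data fixed, and regard $z_t=w_t-Wv_t$ and $\xi_t=e_t-Gz_t$ as functions of $(W,G)$. The posterior density of $(W,G)$ is
$$\varrho\propto\exp\Big(-\frac m2\|W\|^2-\frac{\|G\|^2}{2\gamma}-\frac12\sum_t\|\xi_t\|^2\Big),$$
and its scores are
$$\nabla_W\log\varrho=-mW-G^\top X,\qquad\nabla_G\log\varrho=-G/\gamma+N .$$

We use the identity $\mathbb E\,\mathrm{div}H=-\mathbb E\langle H,\nabla\log\varrho\rangle$ once in each variable. It is valid because $\varrho$ is Gaussian in either variable when the other is fixed, and our fields are $C^1$ with at most linear growth. All the expectations below are finite, since the actions are bounded.

*Step 1: integration by parts in $W$.* Take a $C^1$ cutoff $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$, and has $|\chi'|\le2$. Let
$$H=\chi(S/n)\,P\Lambda^{-1}.$$
The matrix $\Lambda^{-1/2}[v_1,\dots,v_T]$ has operator norm at most one, so
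$$\|P\Lambda^{-1/2}\|^2\le S,\qquad\text{and hence}\qquad\|H\|\le\sqrt{2n/\lambda}.\tag{6}$$
Since $P=\sum_tw_tv_t^\top-WV$ and $\nabla_WS=-2P$,
$$\mathrm{div}_WH=-m\Delta\,\chi(S/n)-\frac2n\chi'(S/n)\,\|P\Lambda^{-1/2}\|^2 .$$
By (6), the second term is at most $8$ in absolute value. Also $\mathbb E\|W\|\le\sqrt m$, so $|\mathbb E\langle H,W\rangle|\le\epsilon\sqrt{2n}$. The identity gives
$$m\,\mathbb E[\Delta\chi(S/n)]\le8+m\epsilon\sqrt{2n}+\big|\mathbb E\langle H,G^\top X\rangle\big| .\tag{7}$$

*Step 2: integration by parts in $G$.* We have $\langle H,G^\top X\rangle=\langle G,XH^\top\rangle$. For fixed data and $W$, the matrix $H$ does not depend on $G$, while $X=\sum_te_tv_t^\top-GP$. Hence $\mathrm{div}_G(XH^\top)=-k\langle P,H\rangle$, and
$$\mathbb E\langle G,XH^\top\rangle=\gamma\,\mathbb E\big[\langle N,XH^\top\rangle-k\langle P,H\rangle\big]=\gamma\,\mathbb E\langle M,H\rangle .$$
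By (6) and Cauchy–Schwarz,
$$\big|\mathbb E\langle H,G^\top X\rangle\big|\le\gamma\sqrt{2n}\,\Big(\mathbb E\big[\|M\Lambda^{-1/2}\|^2\,\mathbb 1\{S\le2n\}\big]\Big)^{1/2}.\tag{8}$$

*Step 3: $M$ is a martingale.* Now use the filtration that reveals $(\phi,W,G)$ at time $0$, and then reveals the noise round by round. In it, $v_t$, $z_t$ and $\Lambda_t$ are predictable.

In the definitions of $P$, $N$ and $M$, replace $z_t$ by $z_t\mathbb 1\{\sum_{\tau\le t}\|z_\tau\|^2\le2n\}$. This preserves predictability and changes nothing on $\{S\le2n\}$. It also ensures that $\sum_t\|z_t\|^2\le2n$ surely. With subscripts denoting partial sums, $M_t=N_t^\top X_t-kP_t$ has increments
$$M_t-M_{t-1}=z_t\xi_t^\top X_{t-1}+N_{t-1}^\top\xi_tv_t^\top+(\|\xi_t\|^2-k)z_tv_t^\top ,$$
which are conditionally centred.

Let $\omega_t=v_t^\top\Lambda_t^{-1}v_t=1-\det\Lambda_{t-1}/\det\Lambda_t$. Then $\omega_t\le1$ and $\sum_t\omega_t\le\log\det(\Lambda/\lambda)\le m\ell$. Since $\Lambda_t$ is predictable and increasing,
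$$\mathbb E\|M_t\Lambda_t^{-1/2}\|^2\le\mathbb E\|M_{t-1}\Lambda_{t-1}^{-1/2}\|^2+\mathbb E\|(M_t-M_{t-1})\Lambda_t^{-1/2}\|^2 .$$
Summing over $t$, and taking the second moments of the three terms in each increment,
$$\mathbb E\|M\Lambda^{-1/2}\|^2\le3\,\mathbb E\sum_t\Big(\|z_t\|^2\|X_{t-1}\Lambda_{t-1}^{-1/2}\|^2+\omega_t\|N_{t-1}\|^2+2k\omega_t\|z_t\|^2\Big).\tag{9}$$

The two processes
$$\|X_t\Lambda_t^{-1/2}\|^2+k\Big(m\ell-\sum_{\tau\le t}\omega_\tau\Big),\qquad\|N_t\|^2+k\Big(2n-\sum_{\tau\le t}\|z_\tau\|^2\Big)$$
are non-negative supermartingales, starting at $km\ell$ and $2nk$ respectively. Apply Lemma B.1 to the first with weights $\|z_t\|^2$, and to the second with weights $\omega_t$. Each of the first two sums in (9) then has expectation at most $2nkm\ell$. The third is at most $4nk$. So (9) is at most $24nkm\ell$.

*Conclusion.* The right side of (8) is at most $\sqrt{48}\,\gamma n\sqrt{km\ell}\le7\gamma n\sqrt{km\ell}$. Substitute this into (7), divide by $m$, and use $\mathbb 1\{S\le n\}\le\chi(S/n)$. $\square$
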